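# Kernel Clustering with Bandit Feedback under Finite Variance: Arm-Wise and Minimax-Optimal Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples $N$ arms adaptively and must split them, with confidence $1-\delta$, into $K$ groups of identically distributed arms. For bounded translation-invariant kernels, Thuot, Vogt, Ghoshdastidar and Verzelen (2026) bound the budget by $N$ times the cost of the hardest two-sample test, and ask whether this is optimal. We show that it is not. Our algorithm, WABC, needs only finite RKHS variances and takes only $K$ and $\delta$ as parameters. In the leading term of its budget, each arm pays for its own separation from the other groups. Noise is measured along the witness function rather than by the full RKHS variance. The range of the kernel plays no role, and the iterated-logarithm cost of adaptation is paid once rather than $N$ times. Up to a universal constant, the new bound never exceeds the earlier one, and it can be polynomially smaller. Lower bounds show that none of its four terms can be deleted and that its worst case is optimal up to constants.

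## 1. Introduction

In clustering with bandit feedback, each item is an unknown distribution that can be sampled at unit cost. The learner chooses which item to sample and when to stop, and must then report which items are alike (Yang et al., 2024; Thuot et al., 2025). Thuot et al. (2026) removed the parametric assumptions from this problem by representing arm $i$ through its kernel mean embedding $\mu_i$. Let $\mathcal V_i$ be the RKHS variance of arm $i$ and $\bar g$ the supremum of the kernel. For a continuous, bounded, characteristic and translation-invariant kernel, their algorithm KABC is $\delta$-PAC. With probability at least $1-\delta$, its budget satisfies

$$
\tau\lesssim N\,(1\vee s_*^{-2})\log\frac{Nk_*}{\delta},\qquad 
s_*^2=\min_{\mu_i\ne\mu_j}\left(\frac{\|\mu_i-\mu_j\|^2}{\mathcal V_i\vee \mathcal V_j}\wedge\frac{2\|\mu_i-\mu_j\|}{\sqrt{\bar g}}\right),\tag{1}
$$

where $k_*=1\vee\lceil\log_2(128/s_*^2)\rceil$. They leave the optimality of (1) open. They also suggest that a variant for the linear kernel should recover the optimal Gaussian rate in moderate dimension.

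**Our contribution (a sharper budget under weaker assumptions).** Theorem 1 improves (1) in four ways.

1. *Assumptions.* Boundedness and translation invariance are replaced by finite variance. The term involving $\bar g$ disappears, even for bounded kernels.
2. *Allocation.* The leading term is a sum of arm-specific costs, in place of $N$ times the worst cost.
3. *Noise.* In that term, $\mathcal V_i$ is replaced by the variance of a single real function. The rest of the covariance enters through operator and Hilbert–Schmidt norms. For large groups, these carry a factor $\sqrt{KN}$ in place of $N$.
4. *Adaptation.* The iterated logarithm is no longer multiplied by $N$.

With the linear kernel and large groups, we obtain the Gaussian rate of Thuot et al. (2025) in every dimension, for heavy-tailed arms with unknown covariances. Section 2 gives the setting, Section 3 the algorithm and its guarantee, and Section 4 the lower bounds. Section 5 discusses scope and limitations. The main proofs are in Appendices A and B.

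**Related work on clustering with bandit feedback.** Yang et al. (2024), Yavas et al. (2025) and Chandran et al. (2026) study the limit $\delta\to0$ in Gaussian, finite-alphabet and regular parametric models. Kumar et al. (2025, 2026) treat finite domains with separation in total variation. Thuot et al. (2025) determine the non-asymptotic rate for sub-Gaussian arms with a known variance proxy. From them we take the plan of first finding one representative per group and then sharing accurate estimates of the representatives among all arms.

Our search for representatives is a halving scheme in the spirit of Karnin et al. (2013) and Graf et al. (2025). The need for an iterated logarithm goes back to Farrell (1964). Chen and Li (2015) showed that it need not be paid for every arm in best-arm identification.

**Related work on kernel two-sample tests.** Kübler et al. (2022) and Shekhar et al. (2022) learn a witness function on one sample and evaluate it on another. Shekhar and Ramdas (2024) obtain validity from symmetry under the null. Blanchard and Fermanian (2021) identify the role of the operator and Hilbert–Schmidt norms for Gaussian or bounded data. The trade-off between training and test sizes appears in Gerber and Polyanskiy (2024) and Gerber et al. (2023).

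We handle heavy tails with block means (Lugosi and Mendelson, 2019; Lerasle et al., 2019) and with the existence of a well-behaved subset of blocks, an idea from robust estimation (Diakonikolas et al., 2020). The version we need is proved in Appendix A.4.

## 2. Nonparametric Clustering under Finite Variance

**Model and partition.** The arms have laws $\nu_1,\dots,\nu_N$ on a measurable space $\mathcal X$. Write $i\sim j$ if $\nu_i=\nu_j$. The classes of this relation are called groups and form a partition $\mathcal C^*$, whose size $K\ge2$ is known. Let $G_i$ be the group of arm $i$, and let $\theta_*=\min_i|G_i|/N$.

**The $\delta$-PAC objective.** An algorithm may be randomized. It pulls arms sequentially, stops after $\tau$ pulls, and outputs a partition $\hat{\mathcal C}$. It is $\delta$-PAC on a class of environments if, on each of them, it stops almost surely and $\mathbb P(\hat{\mathcal C}=\mathcal C^*)\ge1-\delta$.

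**Embeddings and complexity parameters.** Let $g(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space. Our budget bounds use one assumption.

> **(A)** Every arm satisfies $\mathbb E_{\nu_i}g(X,X)<\infty$, and the embeddings $\mu_i=\mathbb E_{\nu_i}\phi(X)$ of different groups are different.

Under the hypotheses of Thuot et al. (2026), every environment satisfies (A). Let $\Sigma_i$ be the covariance operator of $\phi(X)$ under $\nu_i$, so that $\mathcal V_i=\operatorname{tr}\Sigma_i$. For $i\not\sim j$, put $D=\mu_i-\mu_j$ and $\Gamma=\Sigma_i+\Sigma_j$, and define

$$
u_{ij}=1\vee\frac{\langle D,\Gamma D\rangle}{\|D\|^4},\quad 
a_{ij}=1\vee\frac{\|\Gamma\|_{\rm op}}{\|D\|^2},\quad 
b_{ij}=1\vee\frac{\|\Gamma\|_{\rm HS}}{\|D\|^2},\quad 
v_{ij}=1\vee\frac{\operatorname{tr}\Gamma}{\|D\|^2}.
$$

The numerator of $u_{ij}$ is the sum of the variances, under $\nu_i$ and $\nu_j$, of the witness function $\langle D,\phi(\cdot)\rangle$. We also set

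$$h_{ij}(\ell)=a_{ij}\,\ell+b_{ij}\sqrt\ell ,$$

which will be the cost of one two-sample test with errors of order $2^{-\ell}$. A single index denotes a maximum over $j\not\sim i$, as in $u_i=\max_{j\not\sim i}u_{ij}$. A star denotes a maximum over all such pairs. We have

$$u_{ij}\le a_{ij}\le b_{ij}\le v_{ij},\qquad\text{and, for bounded kernels,}\qquad v_*\le 2\,(1\vee s_*^{-2}).\tag{2}$$

Throughout, $c$ and $C$ denote positive universal constants, and $\lesssim$ and $\asymp$ hide such constants.

## 3. Witness Active Bandit Clustering (WABC)

Fix $\delta\in(0,1]$ and set

$$L=\lceil\log_2(16N^6/\delta)\rceil,\qquad L_0=\lceil\log_2(16N^6)\rceil,\qquad J=\lceil\log_2(2N/K)\rceil .$$

Thus $L\asymp\log(N/\delta)$. The output $\bot$ means that a subroutine gives up.

**The two-sample test.** Fix an integer $\ell\ge1$. A *block of effort $x$* from an arm is the average of $\phi$ over $\lceil x/\ell\rceil$ fresh pulls. A *training sample* consists of $\ell$ blocks, and a *test sample* of $12\ell$ blocks.

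$\mathrm{TEST}(i',j';i,j)$ uses training samples of effort $x$ from arms $i'\ne j'$ and test samples of effort $y$ from arms $i\ne j$. Let $W_k$ be the $k$-th training block of $i'$ minus that of $j'$. Let $Y_s$ be the $s$-th test block of $i$ minus that of $j$. The test rejects the hypothesis $i\sim j$ if some nonempty $I\subset[\ell]$ satisfies

$$\#\Big\{s\le12\ell:\ \Big\langle \sum_{k\in I}W_k,\;Y_s\Big\rangle>0\Big\}\ \ge\ 9\ell .\tag{3}$$

If $i\sim j$, each $Y_s$ is symmetric. The threshold therefore needs neither a variance estimate nor a bound on the kernel.

$\mathrm{COMPARE}(A,x,\ell)$ draws a training sample and a test sample of effort $x$ from each arm of $A$. It runs $\mathrm{TEST}(i,j;i,j)$ for all $i<j$ in $A$, and uses at most $13|A|(x+\ell)$ pulls.

**Overview of SEARCH (finding representatives).** The arms are put in random order, and the goal is to retain the first arm of each group. The active set shrinks as the effort per arm grows. A pair is *separated* once a test in the current call has rejected it. The *rank* of an active arm is the number of active arms that precede it and are not separated from it.

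> **Algorithm 1: SEARCH$(T,\ell)$**
>
> 1. Order the arms uniformly at random. Set $A=[N]$ and run $\mathrm{COMPARE}(A,T/N,\ell)$.
> 2. For $q=2^{J-1},\dots,2,1$:
>    - If $|A|>4Kq$, return $\bot$.
>    - Run $\mathrm{COMPARE}(A,T/(JKq),\ell)$.
>    - Keep in $A$ only the arms that have rank less than $q$ or are among the first $Kq$ arms of the order.
> 3. Return the set of active arms of rank $0$ if it has $K$ elements, and $\bot$ otherwise.

**Overview of CLASSIFY (assigning arms).** Each arm $i$ keeps a list $R_i$ of possible representatives, and is *unresolved* while $|R_i|\ge2$. Witnesses are trained on the representatives only.

> **Algorithm 2: CLASSIFY$(R,T)$**, where $|R|=K$ and all tests use $\ell=L$
>
> 1. Set $R_i=R$ for all $i\in[N]$. Draw a training sample of effort $T/K$ from each $r\in R$.
> 2. For $y=2^kT/N$, with $k=0,\dots,\lceil\log_2N\rceil$:
>    - Let $U$ be the set of unresolved arms and $R'=\bigcup_{i\in U}R_i$.
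>    - Draw a test sample of effort $y$ from each arm of $U\cup R'$.
>    - If $y>T/K$, replace the training samples of $R'$ by fresh ones of effort $y$.
>    - For all $i\in U$ and $r\in R_i\setminus\{i\}$ simultaneously, remove $r$ from $R_i$ if $\mathrm{TEST}(r',r;i,r)$ rejects for some $r'\in R_i\setminus\{r\}$.
> 3. If all lists are singletons, return the partition they define. Otherwise return $\bot$.
>
> The routine also returns $\bot$ rather than exceed $130T$ pulls.

$\mathrm{ATTEMPT}(T,\ell)$ runs $\mathrm{SEARCH}(T,\ell)$. If this gives a set $R$, it returns $\mathrm{CLASSIFY}(R,T)$. Otherwise it returns $\bot$.

**Overview of WABC (adaptive procedure).** Doubling $T$ and taking a union bound over all attempts would charge an iterated logarithm to every arm. Instead, we trust an attempt only if it immediately follows the certification of a new pair of distinct arms. This happens at most $\binom N2$ times. Only the certifying test, which involves two arms, needs a union bound over rounds.

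> **Algorithm 3: WABC$(\delta,K)$**
>
> Set $E=\emptyset$. For $t=1,2,\dots$, let $T_t=2^tNL$. Let $\ell=L_0$ if $t$ is odd and $\ell=L$ if $t$ is even.
>
> 1. Let $\mathcal C=\mathrm{ATTEMPT}(T_t,\ell)$. If $\mathcal C=\bot$, go to the next round.
> 2. If every pair split by $\mathcal C$ lies in $E$, return $\mathcal C$. Otherwise pick a split pair $e\notin E$.
> 3. Run $\mathrm{COMPARE}(e,T_t,L+\lceil2\log_2t\rceil)$. If it does not reject, go to the next round.
> 4. Add $e$ to $E$. Run $\mathrm{ATTEMPT}(T_t,\ell)$ afresh, and return its output unless it is $\bot$.

**Guarantees on the budget.** For $h\in\mathbb R^N$, we use the interpolation norm

$$\|h\|_{(K)}=\min_{h=h'+h''}\big(\|h'\|_1+\sqrt K\,\|h''\|_2\big).$$

It is at least $\|h\|_\infty$, and at most both $\|h\|_1$ and $\sqrt{KN}\|h\|_\infty$. We write $h(\ell)=(h_i(\ell))_{i\le N}$. The search cost is

$$
S(\ell)=\min\Big\{Nh_*(\ell),\ \frac{J\ell\,h_*(\ell)}{\theta_*},\ JK\,Q(\ell)\Big\},\qquad 
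Q(\ell)=\max_i\Big(1\wedge\frac{\ell}{|G_i|}\Big)\sum_{j\not\sim i}h_{ij}(\ell).
$$

**Theorem 1.** *For every kernel and every environment with $K$ groups, WABC$(\delta,K)$ returns a wrong partition with probability at most $\delta$. Assume (A), put $\lambda=\log\log(16b_*)$, and define*

$$
B(\ell)=\underbrace{L\sum_{i=1}^Nu_i}_{\text{classification}}+\underbrace{\|h(L)\|_{(K)}}_{\text{learning witnesses}}+\underbrace{S(\ell)}_{\text{search}}+\underbrace{h_*(\lambda)}_{\text{adaptation}} .\tag{4}
$$

*Then WABC is $\delta$-PAC, and*

$$\mathbb E[\tau]\le C\,B(L_0),\qquad \mathbb P\big(\hat{\mathcal C}=\mathcal C^*\text{ and }\tau\le C\,B(L)\big)\ge1-\delta .$$

In the bound on $\mathbb E[\tau]$, the last two terms do not depend on $\delta$.

**Corollary 2.** *Assume (A).*

*(a) Both in expectation and with probability at least $1-\delta$,*

$$\tau\ \lesssim\ v_*\Big(N\log\frac N\delta+\log\log(16v_*)\Big).\tag{5}$$

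*(b) Suppose that $\theta_*\sqrt{KN}\ge\log^2N$. For groups of equal size, this means $N\ge K\log^4N$. Then*

$$\mathbb E[\tau]\ \lesssim\ L\sum_iu_i+\sqrt{KN}\,h_*(L)+h_*(\lambda)\ \lesssim\ a_*NL+b_*\sqrt{KNL}+h_*(\lambda).\tag{6}$$

*Proof.* For (a), each of the first three terms of (4) is at most $Nh_*(L)$, and $h_*(\ell)\le2v_*\ell$ for $\ell\ge1$. For (b), use $\|h(L)\|_{(K)}\le\sqrt{KN}h_*(L)$ and $S(L_0)\le JL_0h_*(L)/\theta_*$, together with $JL_0\lesssim\log^2N$. ∎

By (2), the bound (5) already implies (1) up to a constant. The gain is unbounded in each of the following examples with a Gaussian kernel.

- *Concentrated arms.* For two groups of point masses at a small distance $\eta$, we have $v_*=1$, whereas $s_*^{-2}\asymp1/\eta$.
- *Few hard arms.* Take one large group and, far from it, two singletons close to each other. Since $Q(\ell)\le\sum_jh_j(\ell)$, the bound (4) is $N+v_*$ up to logarithms. The bound (1) is at least of order $Nv_*$.
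- *Spread-out noise.* The environments of Appendix B(iv) have effective dimension $d$ and perturbation size $\epsilon$. There, (1) is at least of order $dNL/\epsilon^2$. Apart from the adaptation term, (6) is of order $(NL+\sqrt{dKNL})/\epsilon^2$. This saves a factor $d$ whenever $d\le NL/K$.

**Computational complexity.** The inner products in (3) are linear combinations of kernel evaluations. Each test scans $2^\ell$ subsets. The running time is therefore polynomial in $\tau$, $N$ and $1/\delta$, with a higher degree than for KABC.

## 4. Lower Bounds

Fix $z_0,z_1$ with $\phi(z_0)\ne\phi(z_1)$. In a *two-point environment*, arm $i$ returns $z_1$ with probability $p_i\in[1/4,3/4]$ and $z_0$ otherwise. There, $u_{ij}=a_{ij}=b_{ij}=v_{ij}$.

**Theorem 3.** *Let $2\le K<N$ and $\delta\le1/20$. Consider any algorithm that is $\delta$-PAC on the finitely supported environments with $K$ groups that satisfy (A). For every kernel with nonconstant $\phi$:*

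*(i) Every two-point environment has $\mathbb E[\tau]\ge\frac16\log(1/\delta)\sum_iu_i$.*

*(ii) If $N\ge2K$ and $v\ge16K^2$, some two-point environment has group sizes differing by at most one, $v_*\le v$, and $\mathbb E[\tau]\ge c\,vN\log(N/\delta)$.*

*(iii) Along some sequence of two-point environments with $v_*\to\infty$, we have $\mathbb P(\tau\ge c\,v_*\log\log v_*)\ge1/2$.*

*For the Gaussian kernel $e^{-(z-z')^2}$ on $\mathbb R$:*

*(iv) Let $K$ divide $N$, $a\ge64$ and $b\ge8a\sqrt{\log(N/\delta)}$. Some environment has equal groups, $a_*\le a$, $b_*\le b$, and $\mathbb E[\tau]\ge c\,b\sqrt{KN\log(N/\delta)}$.*

*(v) Let $N\ge16$ be even and $K=N/2+1$. Some environment has $\sum_iv_i\le CN$ and $\mathbb E[\tau]\ge cN^2$.*

Parts (ii) and (iii) match the two terms of (5). Parts (ii), (iv), (v) and (iii) show, in that order, that none of the four terms of (4) can be deleted. In (v), for instance, the other three terms are $O(NL)$, while $S(L_0)=O(N^2\log N)$.

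## 5. Discussion

**Minimax rate for the Gaussian kernel.** Consider equal groups with $N\ge K\log^4N$, $a_*\le a$ and $b_*\le b$, where $16K^2\le a\le b$. Let $K<N$, $\delta\le1/20$ and $\log\log(16b)\le NL$. By (6) and Theorem 3(ii) and (iv), the best worst-case expected budget of a $\delta$-PAC algorithm on this class has order

$$aN\log(N/\delta)+b\sqrt{KN\log(N/\delta)} .$$

When $b$ is too small for (iv) to apply, the first term dominates. Thus the RKHS variance is not what governs the difficulty of the problem.

**Comparison with Thuot et al. (2025).** Take the linear kernel on $\mathbb R^d$, covariances bounded by $\sigma^2I$, and means separated by $\Delta\le\sigma$. Apart from the adaptation term, (6) reads $\frac{\sigma^2}{\Delta^2}(NL+\sqrt{dKNL})$. This is their optimal sub-Gaussian rate. We obtain it with two moments and without knowing $\sigma$. Their model only requires equal means within a group, whereas we use equal laws, as in Thuot et al. (2026).

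**Limitations.** We do not claim that (4) is optimal on every environment. In a known parametric family, likelihood methods can do better. Our constants are large and we report no experiments, so the improvement concerns rates.

## Appendix A. Proofs for Theorem 1

Set $c_0=300$.

### A.1 Proof of Theorem 1

The theorem follows from two lemmas on the subroutines. Both rest on the analysis of the test in Lemma 6.

**Lemma 4.** *Let $T\ge N\ell$. SEARCH$(T,\ell)$ uses at most $286T$ pulls. If (A) holds and $T\ge3c_0S(\ell)$, it returns one arm from each group with probability at least $1-2N^32^{-\ell}$.*

**Lemma 5.** *Let $T\ge NL$ and $|R|=K$. CLASSIFY$(R,T)$ returns $\bot$ or a partition with $K$ cells. It returns a wrong partition with probability at most $N^42^{-L}$. Suppose that (A) holds, that $R$ meets every group, and that $T\ge4c_0\big(L\sum_iu_i+\|h(L)\|_{(K)}\big)$. Then it returns $\mathcal C^*$ with probability at least $1-2N^42^{-L}$.*

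Every call to a subroutine uses fresh pulls, so the lemmas apply conditionally on the past.

**(i) Correctness.** By Lemma 6(i), the probability that a pair $i\sim j$ ever enters $E$ is at most $\sum_t2^{-L}t^{-2}\le2^{1-L}$. Outside this event, a partition returned in Step 2 splits no group. It has $K$ cells, so it equals $\mathcal C^*$.

Step 4 is executed at most $\binom N2$ times, since each execution enlarges $E$. Each execution returns a wrong partition with conditional probability at most $N^42^{-L}$. The total error probability is at most $(2+N^6/2)2^{-L}\le\delta/16$. This argument does not use (A).

**(ii) Termination.** We claim that there is a universal $C_1\ge4c_0$ with the following property. If round $t$ is reached, has parameter $\ell$, and satisfies $T_t\ge C_1B(\ell)$, then the algorithm stops in that round with conditional probability at least $1-7N^42^{-\ell}$.

Put $k_t=\lceil2\log_2t\rceil\le2t$. We first check that

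$$T_t\ge c_0\,h_*(L+k_t).\tag{7}$$

The function $h_*$ is subadditive, and $h_*(L)\le\|h(L)\|_{(K)}\le T_t/(2c_0)$. It remains to show that $h_*(k_t)\le T_t/(2c_0)$.

- If $2^{t/2}\ge16c_0b_*$, then $h_*(k_t)\le4b_*t\le8b_*2^{t/2}\le2^t/(2c_0)\le T_t/(2c_0)$.
- Otherwise $t\le2\log_2(16c_0b_*)$, so $k_t\le C\lambda$. Then $h_*(k_t)\le Ch_*(\lambda)\le CT_t/C_1$, which suffices for $C_1$ large.

By Lemmas 4 and 5, each attempt of the round returns $\mathcal C^*$ except with probability $2N^32^{-\ell}+2N^42^{-L}$. If the first attempt does so, then either the algorithm stops in Step 2 or $e$ joins two different groups. In the latter case, (7) and Lemma 6(ii) show that Step 3 rejects except with probability $2^{1-L}$. Since $\ell\le L$, the failure probabilities sum to at most $(4N^3+4N^4+2)2^{-\ell}\le7N^42^{-\ell}$. This proves the claim.

The last bound is at most $1/8$ when $\ell=L_0$ and at most $\delta/8$ when $\ell=L$. In particular, the algorithm stops almost surely.

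**(iii) Budget.** Since $L+k_t\le T_t$, Step 3 uses at most $52T_t$ pulls. Round $t$ therefore uses at most $(2\cdot286+2\cdot130+52)T_t\le900T_t$ pulls. The first $t$ rounds use at most $1800T_t$.

Let $t_1$ be the first even round with $T_{t_1}\ge C_1B(L)$. As $B(L)\ge NL$, we have $T_{t_1}\le4C_1B(L)$. With probability at least $1-\delta/16-\delta/8$, the algorithm stops by round $t_1$ and is correct. This gives the high-probability bound.

Likewise, the first odd round $t_0$ with $T_{t_0}\ge C_1B(L_0)$ satisfies $T_{t_0}\le4C_1B(L_0)$. For $k\ge1$, the algorithm continues past round $t_0+2(k-1)$ with probability at most $8^{-k}$. Hence

$$\mathbb E[\tau]\le1800\,T_{t_0}\sum_{k\ge0}4^k8^{-k}\lesssim B(L_0).\qquad∎$$

### A.2 Proof of Lemma 4

Since $2^J<4N/K$, we have $\sum_q4Kq\le16N$. The number of pulls is thus at most $13(T+N\ell)+13(4T+16N\ell)\le286T$.

There are at most $J+1\le N$ calls to COMPARE, each with fresh samples. By Lemma 6, the following two statements hold except with probability $N^32^{-\ell}$:

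- No pair $i\sim j$ is ever separated.
- Every pair $i\not\sim j$ compared at an effort of at least $c_0h_{ij}(\ell)$ is separated.

We work on this event. The $k$-th active arm of a group then has rank at least $k-1$. At most $Kq+Kq$ arms survive level $q$, so the size check at level $q/2$ is passed. The first size check is passed because $K2^{J-1}\ge N$.

Call the first arm of each group its *leader*. It suffices to show that all leaders survive and end with rank $0$, because every other active arm then has rank at least $1$. We treat the three terms of $S(\ell)$ in turn and omit the argument $\ell$.

**Case 1: $T\ge3c_0Nh_*$.** Step 1 separates all pairs $i\not\sim j$. The leaders have rank $0$ throughout.

**Case 2: $T\ge3c_0J\ell h_*/\theta_*$.** A given group misses the first $p$ positions with probability at most $(1-\theta_*)^p$. So, except with probability $Ke^{-\ell}$, every leader has position at most $\lceil\ell/\theta_*\rceil\le2\ell/\theta_*$.

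At a level with $Kq\ge2\ell/\theta_*$, the leaders are kept because of their position. At any other level, the effort is at least $T\theta_*/(2J\ell)\ge c_0h_*$, so they have rank $0$. The level $q=1$ is of the second kind, because $K\le1/\theta_*$.

**Case 3: $T\ge3c_0JKQ$.** Fix a group $G$, an arm $i\in G$, and a level $q$ with effort $x=T/(JKq)$. The set

$$H=\{j\notin G:\ c_0h_{ij}>x\}$$

is a deterministic union of groups. Let $Z$ be the number of its arms that precede the leader of $G$. After the comparisons at this level, the leader, if active, has rank at most $Z$.

For integers $p\ge1$, we have $\mathbb P(Z\ge p)\le\big(|H|/(|H|+|G|)\big)^p$. Therefore, except with probability $KJe^{-\ell}$, all groups and levels satisfy

$$Z\le\min\big\{|H|,\ \ell\,(1+|H|/|G|)\big\}.$$

We deduce that $Zx\le2c_0Q$. This is trivial if $H$ is empty, and there are two other cases.

- If $|H|\ge|G|$, then $Z\le2|H|(1\wedge\ell/|G|)$. The term of arm $i$ in $Q$ gives $c_0Q\ge(1\wedge\ell/|G|)\,|H|\,x$.
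- If $0<|H|<|G|$, then $Z\le2(|G|\wedge\ell)$. Any $j\in H$ has $|G_j|<|G|$, so its term in $Q$ gives $c_0Q\ge(1\wedge\ell/|G_j|)\,|G|\,x\ge(|G|\wedge\ell)\,x$.

Hence $Z\le2c_0JKQq/T<q$. Each leader survives every level and has rank $0$ at $q=1$.

In all three cases, the failure probability is at most $N^32^{-\ell}+N^2e^{-\ell}\le2N^32^{-\ell}$. ∎

### A.3 Proof of Lemma 5

A representative is never removed from its own list, so any returned partition has $K$ cells. Imagine that all samples the routine could request are drawn in advance. Each potential test is then defined whether or not it is run, and Lemma 6 applies to it with $x=y\vee(T/K)$. There are at most $N$ stages.

**Wrong outputs.** Except with probability $N^42^{-L}$, no potential $\mathrm{TEST}(r',r;i,r)$ with $i\sim r$ rejects. On this event, every list $R_i$ keeps all of $R\cap G_i$. If two representatives share a group, their lists never become singletons, and the output is $\bot$. Otherwise $R$ meets each group exactly once, and singleton lists define $\mathcal C^*$.

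**Success.** Write $h_i=h_i(L)$ and set

$$y_i=c_0u_iL+\min\{c_0h_i,\ c_0^2Kh_i^2/T\}.$$

This number depends only on the group of $i$. Let $h=h'+h''$ attain $\|h\|_{(K)}$. For each $i$, we have $h_i\le2|h_i'|$ or $h_i\le2|h_i''|$. The assumption on $T$ then gives

$$\sum_iy_i\le c_0L\sum_iu_i+2c_0\|h'\|_1+\frac{4c_0^2K\|h''\|_2^2}{T}\le\frac T2+\frac T4\le T.\tag{8}$$

Let $r'\sim i$ and $r\not\sim i$ be representatives. If $y\ge y_i\wedge y_r$, then $x\ge y\ge c_0u_{ir}L$ and $xy\ge c_0^2h_{ir}(L)^2$. By Lemma 6(ii), all such tests $\mathrm{TEST}(r',r;i,r)$ reject, except with probability $2N^32^{-L}\le N^42^{-L}$. We work on this event and on the previous one.

Suppose that $i$ is unresolved at the start of a stage $y$ other than the first. Its list contains its own representative $r'$ and at least one $r\not\sim i$. Every such $r$ survived stage $y/2$, so $y<2(y_i\wedge y_r)$. Also $y_{r'}=y_i$. Thus, after the first stage, an arm $j$ is sampled only at stages with $y<2y_j$.

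All efforts are at least $T/N\ge L$, so rounding at most doubles the number of pulls. Step 1 and the first stage use at most $2T+24T$ pulls. Each later stage uses at most $26y$ pulls per sampled arm. By (8), the total is at most $26T+104\sum_jy_j\le130T$, so the cap is never exceeded. The last stage has $y\ge T\ge\max_iy_i$, and it resolves all remaining arms. ∎

### A.4 Level and power of the test

**Lemma 6.** *Consider $\mathrm{TEST}(i',j';i,j)$ with parameter $\ell$, training effort $x$ and test effort $y$.*

*(i) If $i\sim j$, it rejects with probability at most $2^{-\ell}$.*

*(ii) Assume (A), $i\not\sim j$, $i'\sim i$ and $j'\sim j$. If $x\wedge y\ge c_0u_{ij}\ell$ and $xy\ge c_0^2h_{ij}(\ell)^2$, it rejects with probability at least $1-2^{1-\ell}$. Both conditions hold when $x=y\ge c_0h_{ij}(\ell)$.*

*Proof.* (i) Condition on the training samples and fix $I$. The $Y_s$ are independent and symmetric, so each inner product in (3) is positive with probability at most $1/2$. By Hoeffding's inequality, (3) holds with probability at most $e^{-24\ell/16}\le4^{-\ell}$. Sum over the fewer than $2^\ell$ sets $I$.

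(ii) We drop the indices $ij$ and rescale $\phi$ so that $\|D\|=1$. The block sizes $m=\lceil x/\ell\rceil$ and $n=\lceil y/\ell\rceil$ satisfy

$$m\wedge n\ge c_0u,\qquad mn\ge c_0^2\,(a^2+b^2/\ell).\tag{9}$$

Define the seminorm $|f|=\langle f,\Gamma f\rangle^{1/2}$ and put $\kappa=\sqrt{48/m}$. The vectors $\xi_k=W_k-D$ are independent and centered, with covariance $\Gamma/m$.

*Step 1: constructing a good set $I$.* Examine $k=1,\dots,\ell$ in order. Let $f$ be the sum of the vectors accepted so far. Accept $\xi_k$ if

$$\langle D,\xi_k\rangle^2\le\kappa^2u,\qquad|\xi_k|^2\le\kappa^2b^2,\qquad\langle f,\Gamma\xi_k\rangle^2\le\kappa^2a^2|f|^2 .\tag{10}$$

Given the past, the three left-hand sides have expectations

$$\frac{\langle D,\Gamma D\rangle}m\le \frac um,\qquad\frac{\operatorname{tr}\Gamma^2}m\le\frac{b^2}m,\qquad\frac{\langle f,\Gamma^3f\rangle}m\le\frac{a^2|f|^2}m .$$

By Markov's inequality, $\xi_k$ is refused with conditional probability at most $3/48=1/16$. The probability of at least $\ell/2$ refusals is thus at most $2^\ell16^{-\ell/2}=2^{-\ell}$. Suppose from now on that the set $I$ of accepted indices has $|I|\ge\ell/2$.

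*Step 2: quality of the witness.* Let $f_p$ be the sum of the first $p$ accepted vectors. By (10),

$$|f_{p+1}|^2\le|f_p|^2+2\kappa a|f_p|+\kappa^2b^2\le(|f_p|+\kappa a)^2+\kappa^2b^2 .$$

Induction gives $|f_p|\le\kappa(pa+\sqrt p\,b)$. The vector $w=|I|^{-1}\sum_{k\in I}W_k=D+f_{|I|}/|I|$ therefore satisfies

$$\langle w,D\rangle\ge1-\kappa\sqrt u\ge\frac12,\qquad|w|^2\le3\Big(u+\kappa^2a^2+\frac{2\kappa^2b^2}{\ell}\Big)\le3u+\frac{288}{m}\Big(a^2+\frac{b^2}{\ell}\Big).$$

*Step 3: the vote.* Given the training samples, the variables $\langle w,Y_s\rangle$ are independent, with mean $\langle w,D\rangle$ and variance $|w|^2/n$. Chebyshev's inequality and (9) give

$$\mathbb P\big(\langle w,Y_s\rangle\le0\mid W_1,\dots,W_\ell\big)\le\frac{4|w|^2}n\le\frac{12}{c_0}+\frac{1152}{c_0^2}\le\frac1{16}.$$

By Hoeffding's inequality, more than $3\ell$ of these $12\ell$ variables are nonpositive with probability at most $e^{-24\ell(3/16)^2}\le2^{-\ell}$. Otherwise $I$ satisfies (3). ∎

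## Appendix B. Proof of Theorem 3

**Change of measure.** Let $\tau_i$ be the number of pulls of arm $i$ up to an almost surely finite stopping time, and let $F$ be an event determined at that time. For two environments whose corresponding arms are mutually absolutely continuous, Lemma 1 of Kaufmann et al. (2016) states that

$$\sum_i\mathbb E_\nu[\tau_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\mathrm{kl}\big(\mathbb P_\nu(F),\mathbb P_{\nu'}(F)\big).\tag{11}$$

Here kl is the binary relative entropy. We use the bounds $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ and $\mathrm{kl}(p,q)\ge2(p-q)^2$. For two-point arms with $p_i\ne p_j$,

$$\frac{3}{8(p_i-p_j)^2}\le v_{ij}\le\frac1{2(p_i-p_j)^2},\qquad\mathrm{KL}(\nu_i,\nu_j)\le6(p_i-p_j)^2\le\frac3{v_{ij}}.$$

When bounding an expected budget from below, we may assume it is finite.

**Symmetrization.** In (ii) and (iv), we let the algorithm first relabel the arms uniformly at random. This preserves the $\delta$-PAC property and averages the expected budget over relabelings, so it loses no generality.

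For $i\not\sim j$, let $\nu^{ij}$ and $\mathcal C^{ij}$ be the environment and the partition with $i$ and $j$ exchanged. By symmetry,

$$\eta_{ij}:=\mathbb P_{\nu^{ij}}(\hat{\mathcal C}=\mathcal C^*)=\mathbb P_\nu(\hat{\mathcal C}=\mathcal C^{ij}).$$

Suppose that all groups have at least two arms. Then $\mathcal C^{ij}\ne\mathcal C^*$, and each partition arises from at most two unordered pairs. Hence

$$\sum_{\{i,j\}:\ i\not\sim j}\eta_{ij}\le2\delta.\tag{12}$$

**(i) The arm-wise bound.** Fix $i$, and replace $p_i$ by $p_j$, where $j$ attains $u_i$. If $i$ was a singleton, also shift by a small $\epsilon$ one arm of an original group with at least two arms. Such a group exists because $K<N$. The new environment has $K$ groups and a different partition. Apply (11) to $\{\hat{\mathcal C}=\mathcal C^*\}$ and let $\epsilon\to0$. This gives

$$3\,\mathbb E[\tau_i]/u_i\ge(1-\delta)\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).$$

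Sum over $i$.

**(ii) The factor $N\log(N/\delta)$.** Let $\epsilon=(2v)^{-1/2}$, and give the $k$-th group the parameter $1/2+k\epsilon\le3/4$. Then $v_*\le v$. Choose $M=\lfloor K/2\rfloor\lfloor N/K\rfloor\ge N/5$ disjoint pairs of arms, each joining two consecutive groups. For each pair, (11) gives

$$6\epsilon^2\,\mathbb E[\tau_i+\tau_j]\ge0.95\log(1/\eta_{ij})-\log2 .$$

Sum over the pairs, and use (12) with Jensen's inequality. Since $N/\delta\ge80$, we obtain

$$6\epsilon^2\,\mathbb E[\tau]\ge M\Big(0.95\log\frac{M}{2\delta}-\log2\Big)\ge cN\log\frac N\delta .$$

**(iii) The iterated logarithm.** We follow the disjoint-events approach to Farrell's bound (see Chen and Li, 2015). Under $\mathbb P_\epsilon$, arm $1$ has parameter $1/2+\epsilon$ and arms $2,\dots,N-K+2$ have parameter $1/2$. The other $K-2$ arms have fixed distinct parameters in $[1/4,1/3]$. For small $\epsilon>0$, we have $v_*\asymp\epsilon^{-2}$, and the true partition $\mathcal C$ does not depend on $\epsilon$.

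Shifting arm $2$ in place of arm $1$ gives $K$ groups and a partition other than $\mathcal C$. Letting this shift tend to zero shows that

$$\mathbb P_0(\tau\le n,\ \hat{\mathcal C}=\mathcal C)\le\delta\quad\text{for every finite }n.\tag{13}$$

Put $\epsilon_m=e^{-m^2}$ and $n_m=\epsilon_m^{-2}(\log m)/24$, so that $n_m\asymp v_*\log\log v_*$ for large $m$. Suppose that $\mathbb P_{\epsilon_m}(\tau\le n_m)\ge1/2$ for all large $m$. Consider the disjoint events

$$F_m=\{n_{m-1}<\tau\le n_m,\ \hat{\mathcal C}=\mathcal C\}.$$

We have $\epsilon_m^2n_{m-1}\to0$. So (11) at time $\tau\wedge\lfloor n_{m-1}\rfloor$, together with (13), gives $\mathbb P_{\epsilon_m}(\tau\le n_{m-1},\hat{\mathcal C}=\mathcal C)\le\delta+o(1)$. Thus $\mathbb P_{\epsilon_m}(F_m)\ge1/2-2\delta-o(1)\ge1/4$. Now (11) at time $\tau\wedge\lfloor n_m\rfloor$ yields

$$\tfrac14\log\frac1{\mathbb P_0(F_m)}-\log2\le6\epsilon_m^2n_m=\tfrac14\log m .$$

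Hence $\mathbb P_0(F_m)\ge1/(16m)$ for all large $m$, which is impossible for disjoint events.

**A reduction for the Gaussian kernel.** In (iv) and (v), all atoms lie in $2\mathbb Z$. By diagonal dominance, their Gram matrix has spectrum in $[1/2,2]$. So $a_{ij}$, $b_{ij}$ and $v_{ij}$ are within a factor $4$ of their values for orthonormal features.

**(iv) Learning the witnesses.** As in Thuot et al. (2025), symmetry reduces the problem to one with fixed sample sizes. We use the paired perturbations of Paninski (2008).

*The prior.* Put $\epsilon=4/\sqrt a\le1/2$ and $d=\lfloor b^2/(2a^2)\rfloor\ge24\log(N/\delta)$. Label $2d$ atoms by $(k,\pm)$, with $k\in[d]$. For $\omega\in\{\pm1\}^d$, let $P_\omega(k,\pm)=(1\pm\epsilon\omega_k)/(2d)$. Fix a partition $\mathcal C^*$ into $K$ equal cells. Give each cell the law $P_\omega$ for its own independent uniform $\omega$.

Let $\Omega$ be the event that these $K$ vectors have pairwise Hamming distances at least $d/4$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le K^2e^{-d/8}\le\delta/N$. On $\Omega$, orthonormal features give $\|D\|^2\ge\epsilon^2/(2d)$ and $\Gamma\preceq(2/d)I_{2d}$. Hence $a_*\le16/\epsilon^2=a$ and $b_*\le a\sqrt{2d}\le b$. Let $\bar\tau$ be the largest expected budget over the environments in $\Omega$.

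*Reduction to fixed sample sizes.* Fix arms $i$ and $j$ in different cells $G$ and $G'$. Let $\mathbb P$ be the law of the interaction averaged over the prior, and $\mathbb Q$ the same law with $i$ and $j$ exchanged. Put $n=\lfloor16\bar\tau/N\rfloor$ and $m=\lfloor16\bar\tau/K\rfloor$. Let $F$ be the event that:

- $\hat{\mathcal C}=\mathcal C^*$;
- arms $i$ and $j$ each receive at most $n$ pulls;
- the sets $G\setminus\{i\}$ and $G'\setminus\{j\}$ each receive at most $m$ pulls.

By symmetry, $\mathbb E[\tau_{i'}\mathbf 1_\Omega]\le\bar\tau/N$ for every arm $i'$. Markov's inequality gives $\mathbb P(F)\ge1-\delta/N-\delta-4/16\ge1/2$. Also by symmetry, $\mathbb E[\eta_{ij}\mathbf 1_\Omega]$ is the same for all pairs in (12), of which there are at least $N^2/4$. So $\mathbb Q(F)\le\delta/N+8\delta/N^2\le3\delta/N$.

The event $F$ is determined by four samples, of sizes $n,n,m,m$, from $i$, $j$, $G\setminus\{i\}$ and $G'\setminus\{j\}$, together with independent data having the same law under $\mathbb P$ and $\mathbb Q$. Let $\mathcal K$ be the relative entropy between the two joint laws of these four samples. By data processing,

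$$\mathcal K\ge\tfrac12\log\frac N{3\delta}-\log2\ge\tfrac15\log\frac N\delta.\tag{14}$$

*Bounding $\mathcal K$.* The index $k$ of each observation is uniform and independent of the vectors $\omega$. Given all indices, the signs observed at different indices are independent.

Fix $k$. Suppose that a sample has $r$ signs at this index, and let $\pi_\pm$ be their law when $\omega_k=\pm1$. Relative to $(\pi_++\pi_-)/2$, their density given $\omega_k$ is $1+\omega_k\rho$, where $\rho=(\pi_+-\pi_-)/(\pi_++\pi_-)$. Under this mixture, $\rho$ is symmetric, and

$$\mathbb E\rho^2\le\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2=2-2(1-\epsilon^2)^{r/2}\le2r\epsilon^2,$$

$$\mathbb E\frac{\rho^2}{1-\rho^2}=\frac{\chi^2(\pi_+,\pi_-)}4\le\frac{(1+6\epsilon^2)^r-1}4 .$$

Let $\alpha,\alpha',\beta,\beta'$ be the variables $\rho$ of the four samples. Relative to the product of the marginals, the joint density at index $k$ is $(1+\alpha\beta)(1+\alpha'\beta')$ under $\mathbb P$ and $(1+\alpha\beta')(1+\alpha'\beta)$ under $\mathbb Q$. The four counts $r$ are independent binomials with success probability $1/d$. Take expectations under the product law, averaging over the counts as well. Index $k$ then contributes

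$$2\,\mathbb E[\alpha\beta\log(1+\alpha\beta)]=2\,\mathbb E[\alpha\beta\operatorname{artanh}(\alpha\beta)]\le2\,\mathbb E\Big[\frac{\alpha^2}{1-\alpha^2}\Big]\,\mathbb E[\beta^2]\le\frac{m\epsilon^2}{d}\big(e^{6n\epsilon^2/d}-1\big)$$

to $\mathcal K$. If $n\epsilon^2\le d$, summing over $k$ gives $\mathcal K\lesssim nm\epsilon^4/d$. By (14), $nm\epsilon^4\gtrsim d\log(N/\delta)$. If $n\epsilon^2>d$, the same conclusion holds because $nm\epsilon^4\ge d^2$. Therefore

$$\bar\tau^2\gtrsim KNd\,\epsilon^{-4}\log(N/\delta)\gtrsim b^2KN\log(N/\delta).$$

**(v) Search.** Split the arms into $N/2$ pairs. Under $\mathbb P_0$, both arms of a pair are uniform on two atoms reserved for that pair. Under $\mathbb P_k$, one arm $i_k$ of pair $k$ has its parameter shifted by $\epsilon=N^{-1/2}$. This environment has $K$ groups and satisfies $\sum_iv_i\le CN$. Call its partition $\mathcal C_k$.

Let $n=N^2/300$, and count pulls up to time $\tau\wedge\lfloor n\rfloor$. The events $F_k=\{\tau\le n,\ \hat{\mathcal C}=\mathcal C_k\}$ are disjoint. So some $k$ satisfies

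$$\mathbb P_0(F_k)+\mathbb E_0[\tau_{i_k}]/n\le4/N .$$

By (11), $\mathbb P_k(F_k)\le4/N+\sqrt{12\epsilon^2n/N}\le1/4+1/5$. Hence $\mathbb P_k(\tau\le n)\le9/20+\delta\le1/2$, and $\mathbb E_k[\tau]\ge N^2/600$. ∎
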